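# A Lamperti Transform for Every Elliptic Diffusion Matrix, and the Critical Variation Index 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion losses for nonlinear PDEs constrain their sampling process only through its quadratic variation. For constant diffusion matrices this permits closed-form sampling with Brownian bridges. In the state-dependent case, the Lamperti transform does the same only if the inverse diffusion matrix is a flat metric.

We remove the flatness condition and determine the price of doing so. For every smooth, uniformly elliptic diffusion matrix $a$ on $\mathbb R^d$ and every $p>4/3$, we construct a Lipschitz map $\Phi:\mathbb R^{2d}\to\mathbb R^d$ that turns Brownian motions and bridges into processes $Z$ with quadratic variation $\int a(Z_t)\,dt$ and a drift of finite $p$-variation. The diffusion loss applies unchanged, with a discretization rate arbitrarily close to the classical one. The bridges can be made to stay in a domain and leave it at a prescribed point and time. The exponent $4/3$ is sharp: for $p<4/3$, no such function of time and finitely many Brownian coordinates, even a merely measurable one, can reach a point of negative sectional curvature.

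## 1 Introduction

Stochastic representations make it possible to train approximate solutions of second-order PDEs without computing Hessians. Consider

$$\partial_tV+\tfrac12\,a:\nabla^2V+b\cdot\nabla V+H(x,t,V,\sigma^\top\nabla V)=0,\qquad a=\sigma\sigma^\top .$$

Throughout, $a=a(x)$ is smooth, bounded together with its derivatives, and uniformly elliptic. An approximation $\varphi$ has the pointwise residual

$$\rho_\varphi=\partial_t\varphi+\tfrac12\,a:\nabla^2\varphi+\Theta_\varphi,\qquad \Theta_\varphi:=b\cdot\nabla\varphi+H(\cdot,\cdot,\varphi,\sigma^\top\nabla\varphi).$$

Given a process $Z$ and a grid $s_j=j\Delta t$ with $\Delta t=T/n$, the diffusion loss (Nüsken & Richter, 2023) penalizes the mean square of the first-order expression

$$\widehat R_n=\varphi(Z_T,T)-\varphi(Z_0,0)-\sum_{j<n}\nabla\varphi(Z_{s_j},s_j)\cdot(Z_{s_{j+1}}-Z_{s_j})+\sum_{j<n}\Theta_\varphi(Z_{s_j},s_j)\Delta t. \tag{1}$$

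Anonymous (2027) observed that (1) approximates $\int_0^T\rho_\varphi(Z_s,s)\,ds$ for any continuous semimartingale with

$$d\langle Z\rangle_t=a(Z_t)\,dt, \tag{2}$$

whatever its drift. If $a$ does not depend on the state, Brownian bridges can therefore replace simulated trajectories. That paper leaves open whether a simulation-free sampler exists for state-dependent $a$. It also notes a bias caused by bridges that leave the domain and return.

The natural candidate is $Z_t=\Phi(B_t)$, with $B$ a Brownian motion or bridge in $\mathbb R^N$. Each node is then a fixed function of one Gaussian vector, and (2) becomes

$$D\Phi\,D\Phi^\top=a(\Phi). \tag{3}$$

For $N=d$, a smooth solution is an inverse Lamperti transform and forces the Riemannian metric $a^{-1}$ to be flat. For $N>d$, it is a Riemannian submersion and forces nonnegative sectional curvature (O'Neill, 1966).

We show that this obstruction depends on the regularity of the drift. The loss does not need a drift of finite variation, since finite $p$-variation for some $p<2$ is enough. Curvature obstructs all measurable maps $\Phi$ when $p<4/3$, and it obstructs nothing when $p>4/3$. Thus, among functions of Brownian motion, the open question has a negative answer for semimartingales and a positive answer in a larger class that supports the same loss.

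### 1.1 Related work

**Explicit representations of diffusions.** Aït-Sahalia (2008) gives the condition for a multivariate Lamperti transform. The representations of Doss (1977) and Sussmann (1978) use commuting vector fields. Kouritzin & Rémillard (2016) characterize, again by commutation relations, the SDEs that are solved locally by a smooth function of a Gauss–Markov process. We leave the drift free and need no such condition.

**Exact simulation.** Blanchet & Zhang (2020) sample general multivariate diffusions exactly. Blanchet, Jin & Liu (2026) achieve finite expected work, including for bridges. These randomized algorithms reproduce the law of the SDE. We prescribe only (2), but require the state at time $t$ to be a deterministic function of $B_t$.

**Convex integration.** Lipschitz solutions of equations such as (3) are known to be abundant (Gromov, 1986; Dacorogna & Marcellini, 1999; Kirchheim, Spadaro & Székelyhidi, 2015). Composing one with Brownian motion gives a martingale plus a process of zero energy (Fukushima, 1979). This yields neither a variation index nor a rate for (1). Our scheme uses corrugations in the spirit of Nash (1954), and it tracks interfaces through iterated coverings as in Rüland, Zillinger & Zwicknagl (2018). It reaches the optimal exponent by using anisotropic cells and a second-order piecewise flat approximation of the metric (cf. Cheeger, Müller & Schrader, 1984).

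**Curvature comparison.** O'Neill's formula needs derivatives that our maps do not have. We replace it by a Hamilton–Jacobi comparison and the four-point inequality for nonnegative curvature (cf. Lebedeva & Petrunin, 2010).

## 2 Closed-form samplers

A *driver* is a Brownian motion or a Brownian bridge $B$ on $[0,T]$, in some $\mathbb R^N$, with deterministic anchors. Random anchors are handled by conditioning.

**Definition 2.1 (Closed-form sampler).** A continuous process $Z$ is a *closed-form sampler of index* $p\in[1,2)$ if:

- there are a driver $B$ and a Borel map $\Phi$ with $Z_t=\Phi(t,B_t)$ almost surely, for each $t$;
- $Z=Z_0+M+A$, where $M$ is a continuous local martingale in the filtration of $B$ with $d\langle M\rangle_t=a(Z_t)\,dt$, and $A$ almost surely has finite $p$-variation.

Index $1$ is the semimartingale case. No integrability of $A$ is assumed. In what follows, $\varphi$ has bounded derivatives of orders one to three, and $\Theta_\varphi$ is Lipschitz.

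**Proposition 2.2 (Residual identity).** *For every closed-form sampler, $\widehat R_n\to\int_0^T\rho_\varphi(Z_s,s)\,ds$ in probability.*

This is Föllmer's (1981) proof of Itô's formula. Since $p<2$, the process $A$ has zero quadratic variation. Hence $Z$ satisfies (2), and a second-order Taylor expansion of (1) gives the claim.

### 2.1 Existence above 4/3

**Theorem 2.3 (Generalized Lamperti transform).** *For every $\kappa\in(0,1)$ there is a Lipschitz map $\Phi:\mathbb R^{2d}\to\mathbb R^d$ that solves (3) almost everywhere and has the following properties.*

1. *The map $x\mapsto\Phi(x,0)$ is a bi-Lipschitz bijection of $\mathbb R^d$. In particular, both endpoints of $\Phi(B)$ can be prescribed.*
2. *For every driver $B$ in $\mathbb R^{2d}$, the process $Z=\Phi(B)$ is a closed-form sampler of every index $p>4/(2+\kappa)$.*
3. *With a constant independent of $n$,*
$$\mathbb E\Big|\widehat R_n-\int_0^T\rho_\varphi(Z_s,s)\,ds\Big|^2\le C\,\Delta t^{\kappa}.$$

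As $\kappa\uparrow1$, the index approaches $4/3$. The error approaches the order $\Delta t$ that is already incurred for constant coefficients (Anonymous, 2027, Proposition C.1).

**Theorem 2.4 (Exact exit bridges).** *Let $\Omega\subset\mathbb R^d$ be open and connected, let $z_0\in\Omega$, and let $z_1\in\partial\Omega$ satisfy an interior cone condition. For every $\kappa\in(0,1)$ there are a Lipschitz solution $\Phi$ of (3) and a bridge $B$ in $\mathbb R^{2d}$ such that $Z=\Phi(B)$ has properties 2 and 3 above and, almost surely,*

$$Z_0=z_0,\qquad Z_t\in\Omega\ \text{ for all }t<T,\qquad Z_T=z_1 .$$

The boundary datum can therefore be inserted into (1) with no excursion bias and no rejection step. Both theorems are proved in Apps. B and C.

**Remark 2.5 (Evaluation).** The map $\Phi$ does not depend on the time grid, and different nodes are evaluated independently. It is defined through nested piecewise affine corrections whose sizes at least halve at each step. Accuracy $\eta$ at a given point requires only the first $O(\log\eta^{-1})$ corrections at that point.

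### 2.2 The obstruction below 4/3

Let $\mathcal N\subset\mathbb R^d$ be the open set of points at which $a^{-1}$ has a negative sectional curvature.

**Theorem 2.6 (Rigidity).** *In each of the following cases, $Z$ almost surely never enters $\mathcal N$.*

(a) *$Z$ is a closed-form sampler of index $p<4/3$.*

(b) *$Z=\Phi(B)$ for a driver $B$ and a Lipschitz map $\Phi$, and $Z$ is a semimartingale in its own filtration that satisfies (2).*

The dimension of the driver is arbitrary. Part (b) is a condition on the law of $Z$, as is admissibility in Anonymous (2027). The proof is in App. D.

Let $p_*(a)$ be the infimum of the indices of closed-form samplers that visit every nonempty open set with positive probability.

**Corollary 2.7 (The critical index).** *Always $p_*(a)\le4/3$, with equality if $\mathcal N\neq\emptyset$. If $a$ is periodic, or constant outside a compact set, then*

$$p_*(a)=\begin{cases}1,&\text{if }a^{-1}\text{ is flat},\\ 4/3,&\text{otherwise.}\end{cases}$$

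*Proof.* The first claim combines Theorems 2.3 and 2.6(a). If $a^{-1}$ is flat, its exponential map is a smooth surjective solution of (3), and Itô's formula gives index $1$. By Bochner's theorem, a metric of nonnegative curvature on a torus is flat. Hence $\mathcal N\ne\emptyset$ in the non-flat periodic case. A matrix that is constant outside a compact set can be extended periodically from a large cube. □

**Remark 2.8 (Origin of the exponent).** Heuristically, a corrugation of slope $\theta$ in a spare Brownian coordinate repairs a defect of size $\theta^2$ in (3). Curvature creates such a defect over a distance $\theta$, which limits the width of the corrugation to $\theta^2$. It therefore moves the drift by $\theta^3$ in time $\theta^4$.

## 3 Conclusion

Every smooth, uniformly elliptic diffusion matrix is realized by a function of Brownian motion in twice the dimension. This gives simulation-free diffusion losses and exact exit bridges for state-dependent coefficients. In general the drift must be rough, with critical variation index $4/3$.

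We have not settled the endpoint $p=4/3$, time-dependent or degenerate $a$, or Theorem 2.6(b) for time-dependent $\Phi$. The dependence of the constants on $d$ is not tracked, and we make no claim about practical performance.

## A Setting and notation

We write $d_a$ for the Riemannian distance of $a^{-1}$, $\operatorname{avg}_K$ for the Lebesgue average over $K$, and $\operatorname{osc}$ for oscillation. Matrix inequalities are inequalities of quadratic forms. The heat semigroup is $P_hu(x)=\mathbb E\,u(x+\sqrt h\,\mathsf n)$, where $\mathsf n$ is a standard Gaussian vector.

The Kuhn triangulation $\mathcal T_k$ of mesh $2^{-k}$ is cut out by the hyperplanes $x_i\in2^{-k}\mathbb Z$ and $x_i-x_j\in2^{-k}\mathbb Z$. It is refined by $\mathcal T_{k+1}$, and each new vertex is the midpoint of exactly one edge of $\mathcal T_k$. A point is *regular* if it lies on none of these hyperplanes, for any $k$. Simplices are open and full-dimensional.

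## B Construction of the map

**Proposition B.1.** *Fix $\kappa\in(0,1)$. There are $\lambda>0$ and a bi-Lipschitz bijection $\psi$ of $\mathbb R^d$ with the following property. Let $\Gamma\subset\mathbb R^{2d}$ be a closed null set such that, on all balls $K$ of radius $r\le1$,*

$$\operatorname{avg}_K\operatorname{dist}(\cdot,\Gamma)^{-\kappa}\le C/r. \tag{4}$$

*Let $\Psi_0:\mathbb R^{2d}\to\mathbb R^d$ be $\lambda$-Lipschitz and affine on each component of $\mathbb R^{2d}\setminus\Gamma$, and let $\eta>0$. Then there is a Lipschitz map $\Psi$ with*

$$|\Psi-\Psi_0|\le\eta\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$$

*such that $\Phi=\psi\circ\Psi$ solves (3) almost everywhere. Moreover, there is $f\ge0$ such that, for $w,w'$ outside a null set and all balls $K$ of radius $r\le 1$,*

$$|D\Phi(w)-D\Phi(w')|^2\le C|w-w'|^\kappa\big(f(w)+f(w')\big),\qquad \operatorname{avg}_K f\le C/r. \tag{5}$$

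### B.1 A chart in which the coefficient is constant to second order

**Lemma B.2.** *For all large $k_0$ there is a bi-Lipschitz bijection $\psi$ of $\mathbb R^d$ that is a uniform limit of uniformly Lipschitz maps $\psi_k$, affine on the simplices of $\mathcal T_k$, with the following properties. At regular points $J=\lim D\psi_k$ exists and $|J-I|\le C2^{-k_0}$. With $\tilde a:=J^{-1}a(\psi)J^{-\top}$, on each simplex of $\mathcal T_k$, $k\ge k_0$,*

$$\operatorname{osc}J\le C2^{-k},\qquad\operatorname{osc}\tilde a\le C4^{-k}.$$

*The constant $C$ does not depend on $k_0$.*

*Proof.* Set $\psi_{k_0}=\mathrm{id}$. Let $\psi_{k+1}$ agree with $\psi_k$ at the old vertices. Let it send the midpoint of each edge $[x,y]$ to the geodesic midpoint of $\psi_k(x)$ and $\psi_k(y)$.

As long as $|D\psi_k-I|\le\frac12$, the geodesic and Euclidean midpoints differ by $O(4^{-k})$, so $|D\psi_{k+1}-D\psi_k|\le C2^{-k}$. For large $k_0$ this closes the induction and proves the claims on $J$. The limit $\psi$ is the identity plus a contraction, hence a bi-Lipschitz bijection.

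For $S\in\mathcal T_k$, let $G_S$ be the unique symmetric matrix with $(x-y)^\top G_S(x-y)=d_a(\psi(x),\psi(y))^2$ on all edges $[x,y]$ of $S$. Along the simplices containing a regular point $x$, we have $G_S\to\tilde a(x)^{-1}$.

Take normal coordinates at the image of a vertex of $S$. Within distance $C2^{-k}$, the metric is $I+O(4^{-k})$ and the Christoffel symbols are $O(2^{-k})$. Thus geodesic midpoints are coordinate midpoints up to $O(8^{-k})$, and squared distances are Euclidean up to $O(16^{-k})$.

Let $E$ be the linear part of the affine map that sends the vertices of $S$ to the normal coordinates of their images. Any two vertices $x,y$ of $\mathcal T_{k+1}$ in $\overline S$ then satisfy

$$d_a(\psi(x),\psi(y))^2=|E(x-y)|^2+O(16^{-k}).$$

So $G_S$ and $G_{S'}$ both equal $E^\top E+O(4^{-k})$, for every $S'\in\mathcal T_{k+1}$ inside $S$. Summing over levels gives $|\tilde a^{-1}-G_S|\le C4^{-k}$ on $S$. □

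It remains to solve $D\Psi D\Psi^\top=\tilde a(\Psi)$.

### B.2 Cells and their refinement

Let $\Lambda$ be a large power of $2$, to be fixed in Lemma B.3. Until then, constants depend only on $d,a,\kappa$. Put $\delta_q=\Lambda^{-2q}$ and $\mu=2^{1/(1-\kappa)}$. For $q\ge2$, let $\mathcal S_q$ be the Kuhn triangulation of mesh $c_1\Lambda^{-q}$, where $c_1$ is a sufficiently small power of $1/2$. We apply Lemma B.2 with $2^{-k_0}=c_1\Lambda^{-2}$.

A *cell* is an open box $Q\subset\mathbb R^{2d}$ together with an affine map $\Psi_Q$ of gradient $F$, a value $A$ of $\tilde a$, a level $q\ge1$, an age $n\ge0$, a defect $\delta\in[\delta_q,\delta_{q-1}]$ and a side $L\le\Lambda^{-q}$. We require:

**(C1)** $(1+2^{-n})\,\delta A\le A-FF^\top\le(5-2^{-n})\,\delta A$.

**(C2)** In some orthonormal coordinates $(x,y)\in\mathbb R^d\times\mathbb R^d$, the matrix $F$ annihilates the $y$-directions, and $Q$ is a cube of side $L$ for the norm $\|(x,y)\|_Q=\max\{|x|_\infty,|y|_\infty/\sqrt\delta\}$.

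**(C3)** Let $U_Q$ be the closed $L$-neighborhood of $\Psi_Q(\overline Q)$. On its regular points, $(1-\delta_q/10)A\le\tilde a\le(1+\delta_q/10)A$ and $\operatorname{osc}J\le\Lambda^{-q}$. If $q\ge2$, then $U_Q$ lies in a simplex of $\mathcal S_q$.

We now perturb $\Psi_Q$ and partition $Q$, up to a null set, into new cells, its *children*.

**The corrugation.** Set $m=\lceil\Lambda^{1/2}\mu^n\rceil$, $\ell=L/m$ and $\varepsilon_n=\varepsilon2^{-n}$, with $\varepsilon$ a small constant. After a translation, the coordinates $\xi=(x,y/\sqrt\delta)/\ell$ identify $Q$ with $(0,m)^{2d}$. Let $t(\xi)$ be the $\ell^\infty$-distance to the boundary of this cube. Define

$$\chi=\min\Big\{1,\frac{1-e^{-\varepsilon_nt}}{1-\Lambda^{-2}}\Big\},\qquad z(\xi)=\big(\operatorname{dist}(\xi_{d+i},2\mathbb Z)\big)_{i=1}^d,$$

$$\Sigma=\big(A-FF^\top-(1+2^{-n})\delta_qA\big)^{1/2},\qquad v_Q=\ell\sqrt\delta\;\Sigma\,\mathcal I[\chi z].$$

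Here $\mathcal I$ is affine interpolation on the unit Kuhn triangulation in $\xi$. By (C1), $\Sigma$ is well defined and $|\Sigma|\le C\sqrt\delta$. Also $v_Q=0$ on $\partial Q$, and $|v_Q|\le C\ell$.

Fix a simplex of this triangulation. Let $\bar\chi$ be the value of $\chi$ at one of its vertices and $\omega$ the oscillation of $\chi$ over its vertices. Set

$$\hat\delta=(1-\bar\chi^2)\delta+\bar\chi^2\delta_q\in[\delta_q,\delta].$$

The exponential profile gives $\omega\le C\varepsilon_n(1-\bar\chi+\Lambda^{-2})$. Since $\Lambda^{-2}\delta\le\delta_q$, it follows that $\delta\omega\le C\varepsilon_n\hat\delta$.

The map $z$ is affine on the simplex. Therefore

$$D_xv_Q=O(\delta\omega),\qquad D_yv_Q=\Sigma\big(\bar\chi\operatorname{diag}(\pm1)+O(\omega)\big).$$

The new gradient $F'=F+Dv_Q$ thus satisfies $|F'-F|\le C\sqrt\delta$ and

$$A-F'F'^\top=(1-\bar\chi^2)(A-FF^\top)+\bar\chi^2(1+2^{-n})\delta_qA+O(\delta\omega). \tag{6}$$

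**The pieces.** There are two cases.

*Boundary pieces.* If $\chi<1$ at some vertex, the simplex is one piece, with data $(A',q',n',\delta')=(A,q,n+1,\hat\delta)$. For small $\varepsilon$, the error in (6) lies between $\pm2^{-n-1}\hat\delta A$, so (C1) holds for these data. All boundary pieces lie within $\|\cdot\|_Q$-distance $C2^n\ell\log\Lambda$ of $\partial Q$.

*Interior pieces.* If $\chi=1$ at every vertex, then $\omega=0$, and (6) gives

$$F'F'^\top=(1-3\delta')A,\qquad\delta':=(1+2^{-n})\delta_q/3.$$

Cut the simplex into convex pieces along the preimages, under $\Psi_Q+v_Q$, of the hyperplanes of $\mathcal S_{q+1}$. Give each piece the level $q'=q+1$, the age $n'=0$, and a value $A'$ of $\tilde a$ at a regular point of its image. That image is open and lies in $U_Q$. By (C3), $A'-F'F'^\top$ lies between $(3\delta'\pm\delta_q/9)A'$, so (C1) holds again.

In both cases $\delta/(3\Lambda^2)\le\delta'\le\delta$. For each piece $P$, choose coordinates $(x',y')$ and a norm $\|\cdot\|_P$ for $(F',\delta')$ as in (C2). Then

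$$\|\cdot\|_Q\le C\|\cdot\|_P. \tag{7}$$

This is immediate if $\delta\ge1/10$. Otherwise $F'F'^\top\ge A'/2$, so a unit vector in the $x'$-directions has the form $F'^\top u$ with $|u|\le C$. Its $y$-component is $(D_yv_Q)^\top u=O(\sqrt\delta)$. The $y'$-directions are controlled by $\delta'\le\delta$.

**The children.** In each piece $P$, take the maximal dyadic $\|\cdot\|_P$-cubes whose side $L'$ is at most $\gamma$ times their $\|\cdot\|_P$-distance to $\partial P$, where $\gamma$ is a small constant. These cubes carry the data of $P$ and the map $\Psi_Q+v_Q$. Write $d_Q$ for the distance in $\|\cdot\|_Q$. Maximality, (7) and $\operatorname{diam}P\le C\ell$ give

$$c\,d_Q(w,\partial P)\le L'\le\ell\qquad\text{for all }w\text{ in the child }Q'. \tag{8}$$

For large $\Lambda$ we have $L'+|v_Q|\le L/2$, so $U_{Q'}\subset U_Q$. Children of boundary pieces therefore inherit (C3).

On an interior piece, $F'F'^\top\ge cI$. The image of $P$ thus contains a ball of radius $cL'/\gamma>L'$ around each point of the image of $\overline{Q'}$. Hence $U_{Q'}$ lies in a simplex of $\mathcal S_{q+1}$, and $L'\le\Lambda^{-q-1}$. For small $c_1$, Lemma B.2 gives (C3). So every child is a cell.

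### B.3 Counting interfaces

Define the sum over a cell and all its descendants

$$f_Q=\Lambda^{-q}\,d_Q(\cdot,\partial Q)^{-\kappa}\,1_Q+2\sum_{Q'\text{ child of }Q}f_{Q'}.$$

**Lemma B.3.** *For large $\Lambda$ there is $C_*$ such that, for every cell $Q$ and every $\|\cdot\|_Q$-cube $K$ of side $r\le L$,*

$$\operatorname{avg}_Kf_Q\le C_*\Lambda^{-q}\mu^nL^{1-\kappa}/r .$$

*Proof.* By monotone convergence it suffices to truncate the sum and induct on the number of generations. We use one elementary bound. If $E$ is a union of boundedly many families of parallel hyperplanes, each with spacing at least $s$, then $d_Q(\cdot,E)^{-\kappa}$ has average at most $C(r^{-\kappa}+s^{-\kappa})$ on cubes of side $r$.

The first term of $f_Q$ has average at most $C\Lambda^{-q}r^{-\kappa}\le C\Lambda^{-q}L^{1-\kappa}/r$. Call a child that meets $K$ *small* if $L'\le r$, and *large* otherwise.

By (7), the small children lie in a fixed dilate $K^*$ of $K$. For a small child $Q'\subset P$, the induction hypothesis on $Q'$ itself and (8) give

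$$\int f_{Q'}\le CC_*\Lambda^{-q'}\mu^{n'}\int_{Q'}d_Q(\cdot,\partial P)^{-\kappa}. \tag{9}$$

For the large children in a piece $P$, cover $K$ by a grid of $\|\cdot\|_P$-cubes of side $r$. By (7), these have total volume at most $C|K|$. Each meets boundedly many large children in $P$. Together, these children contribute at most

$$CC_*\Lambda^{-q'}\mu^{n'}\ell^{1-\kappa}/r \tag{10}$$

to the average over $K$.

Only boundedly many pieces contain large children. Indeed, a large child forces $r<\ell$, so $K$ meets boundedly many simplices. A large child of an interior piece also forces $r<\Lambda^{-q-1}$, so the image of $K\cap Q$ meets boundedly many simplices of $\mathcal S_{q+1}$.

*Boundary pieces.* We have

$$\sum_P\int_{P\cap K^*}d_Q(\cdot,\partial P)^{-\kappa}\le C|K|\,2^n(\log\Lambda)\,\ell^{1-\kappa}/r .$$

For $r\le\ell$ this is the hyperplane bound. For $r>\ell$, the pieces that meet $K^*$ have total volume at most $C|K|2^n(\log\Lambda)\ell/r$, and the integrand has average $O(\ell^{-\kappa})$ on each of them.

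By the choice of $m$, $2^n\ell^{1-\kappa}\le\Lambda^{-(1-\kappa)/2}L^{1-\kappa}$. By (9) and (10), the boundary pieces contribute at most

$$CC_*\Lambda^{-q}\mu^{n+1}\Lambda^{-(1-\kappa)/2}(\log\Lambda)\,L^{1-\kappa}/r .$$

*Interior pieces.* Within each simplex, the additional cuts form boundedly many parallel families with spacing at least $c\Lambda^{-q-1}\ge cL/\Lambda$. Apply the hyperplane bound on subcubes of $K^*$ of side $\min\{r,\ell\}$. This gives

$$\frac1{|K|}\sum_P\int_{P\cap K^*}d_Q(\cdot,\partial P)^{-\kappa}\le C\big(r^{-\kappa}+\ell^{-\kappa}+(\Lambda/L)^\kappa\big)\le C\big(\Lambda^{1/2}\mu^n+\Lambda^\kappa\big)\frac{L^{1-\kappa}}r .$$

For these pieces, the factor $\Lambda^{-q'}\mu^{n'}$ in (9) and (10) equals $\Lambda^{-q-1}$.

Altogether,

$$\operatorname{avg}_Kf_Q\le\Lambda^{-q}\mu^n\frac{L^{1-\kappa}}r\Big[C+CC_*\big(\Lambda^{-(1-\kappa)/2}\log\Lambda+\Lambda^{-1/2}+\Lambda^{\kappa-1}\big)\Big].$$

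Take $C_*=2C$ and then $\Lambda$ large. □

### B.4 Proof of Proposition B.1

Fix $\Lambda$, and choose $\lambda$ with $\lambda^2I\le\tilde a/3$. We may assume $\eta\le c_1\Lambda^{-2}$. Constants may now depend on $\Lambda$, $\eta$ and $\Gamma$.

**Root cells.** On each component of $\mathbb R^{2d}\setminus\Gamma$, use the map $\Psi_0$ and the data $q=1$, $n=0$, $\delta=1/3$. Take the maximal dyadic cubes, in the norm of (C2), with $L\le\eta\min\{1,\operatorname{dist}(Q,\Gamma)\}$. Let $A$ be any value of $\tilde a$ on $U_Q$. Condition (C1) follows from the choice of $\lambda$. Condition (C3) holds because $J$ and $\tilde a$ oscillate on $U_Q$ by at most $C(L+2^{-k_0})\le Cc_1\Lambda^{-2}$.

Let $f$ be the sum of $f_Q$ over the root cells, and let $K$ be a ball of radius $r\le1$. Boundedly many roots with $L>r$ meet $K$, and each contributes $O(1/r)$ to $\operatorname{avg}_Kf$ by Lemma B.3. The other roots that meet $K$ lie in a fixed dilate of $K$ and satisfy $\int f_Q\le C\int_Q(1+\operatorname{dist}(\cdot,\Gamma)^{-\kappa})$. So (4) gives $\operatorname{avg}_Kf\le C/r$.

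**The limit.** Add the corrugations $v_Q$ generation by generation. They vanish on the cell boundaries, and (C1) bounds all gradients, so the resulting maps are uniformly Lipschitz. Since $|v_Q|\le L/2$ and $L'\le L/2$, they converge uniformly to a map $\Psi$. On every cell, $|\Psi-\Psi_Q|\le L$.

Almost every $w$ lies in an infinite chain of cells $Q_0\supset Q_1\supset\cdots$ and has $f(w)<\infty$. For such $w$, the sum $\sum_i2^i\Lambda^{-q(Q_i)}$ is finite. Hence $q(Q_i)\to\infty$ and $\sum_i\sqrt{\delta(Q_i)}<\infty$. The gradients along the chain therefore converge, and by bounded convergence their limit is $D\Psi(w)$ almost everywhere.

By (C3), $\Psi(w)$ is regular, and (C1) and (C3) give $D\Psi D\Psi^\top=\tilde a(\Psi)$. Passing to the limit in $\psi_k\circ\Psi$ gives $D\Phi=J(\Psi)D\Psi$ almost everywhere. This proves (3).

**The pointwise estimate.** Let $w\ne w'$ be two such points, and let $i_0$ be the first generation at which their chains differ. For $i\ge i_0$,

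$$|w-w'|\ge\sqrt{\delta(Q_i)}\;d_{Q_i}(w,\partial Q_i).$$

Every cell satisfies $\delta^{1-\kappa/2}\le\Lambda^{1-q}$. Hence, by Cauchy–Schwarz,

$$\Big(\sum_{i\ge i_0}\sqrt{\delta(Q_i)}\Big)^2\le2\sum_{i\ge i_0}2^i\delta(Q_i)\le C|w-w'|^\kappa f(w).$$

The same holds for the chain of $w'$. It remains to bound $|D\Phi(w)-D\Phi(w')|$ by a constant times the two sums of square roots. If $i_0=0$, this holds because $D\Phi$ is bounded and $\delta(Q_0)=1/3$. Otherwise it follows from $|F'-F|\le C\sqrt\delta$, from $\delta(Q_{i_0-1})\le3\Lambda^2\delta(Q_{i_0})$, and from the bound on $\operatorname{osc}J$ in (C3) for $Q_{i_0-1}$. This proves (5). □

## C Proofs of Theorems 2.3 and 2.4

### C.1 Choice of the initial map

For Theorem 2.3, apply Proposition B.1 with $\Psi_0(x,y)=\lambda x$ and $\Gamma=\{y_1=0\}$. Then $\Phi(x,0)=\psi(\lambda x)$, which is property 1.

For Theorem 2.4, put $\Omega'=\psi^{-1}(\Omega)$. The cone condition and the bi-Lipschitz property of $\psi$ give a Lipschitz curve $\beta$ on $[0,1]$ from $\psi^{-1}(z_1)$ to $\psi^{-1}(z_0)$ with $\operatorname{dist}(\beta(s),\mathbb R^d\setminus\Omega')\ge cs$. Replace $\beta$ by its polygonal interpolant at the nodes $\theta^k$, $k\ge0$. For $\theta<1$ close to $1$, the inequality persists with a smaller $c$. Extend $\beta$ as a constant for $s\ge1$.

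Set $\Psi_0(w)=\beta(|w|_\infty/R)$, which is $\lambda$-Lipschitz for large $R$. Let $\Gamma$ consist of the hyperplanes $w_i=\pm w_j$ ($i\ne j$), $w_i=0$ and $w_i=\pm R\theta^k$. Because $\sum_k\theta^{k(1-\kappa)}<\infty$, the function $\operatorname{dist}(\cdot,\Gamma)^{-\kappa}$ is bounded by a finite sum of uniformly locally integrable functions of one linear coordinate. So (4) holds.

For small $\eta$, the resulting $\Phi$ maps $\mathbb R^{2d}\setminus\{0\}$ into $\Omega$. Moreover $\Phi(0)=z_1$, and $\Phi(w_0)=z_0$ whenever $|w_0|_\infty=R$. Let $B$ be the bridge from such a $w_0$ to $0$. Since $2d\ge2$, it almost surely avoids $0$ before time $T$.

It remains to derive properties 2 and 3 from (3) and (5).

### C.2 Variation of the drift

Write $dB_t=dW_t+u_t\,dt$. Here $u=0$ for Brownian motion, and $\mathbb E|u_t|^2\le C/(T-t)$ for a bridge. Put $M=\int D\Phi(B)\,dW$ and $A=Z-Z_0-M$. Since $B_t$ has a density for $0<t<T$, equation (3) gives $d\langle M\rangle=a(Z)\,dt$.

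If $Y$ is Gaussian with covariance $r^2I$, $r^2\le T$, then summing (5) over a grid of side $r$ gives

$$\mathbb E\big[(1+|Y-\mathbb EY|/r)^3f(Y)\big]\le C/r.$$

Let $0<t-s\le h$. Put $\varpi=\min\{s,T-t\}$ for a bridge and $\varpi=s$ for Brownian motion, and assume $\varpi\ge h$. Each point $Y=B_s+\vartheta(B_t-B_s)$, $\vartheta\in[0,1]$, has variance $r^2\ge c\varpi$. Gaussian regression gives

$$\mathbb E\big[|B_t-B_s|^k\mid Y\big]\le Ch^{k/2}(1+|Y-\mathbb EY|/r)^3,\qquad 0\le k\le3.$$

Applying (5) along the segment from $B_s$ to $B_t$ therefore yields

$$\mathbb E|D\Phi(B_t)-D\Phi(B_s)|^2+h^{-1}\mathbb E|Z_t-Z_s-D\Phi(B_s)(B_t-B_s)|^2\le Ch^{\kappa/2}\varpi^{-1/2}. \tag{11}$$

For Brownian motion the constant does not depend on the starting point. Now

$$A_t-A_s=\big[Z_t-Z_s-D\Phi(B_s)(B_t-B_s)\big]-\int_s^t\big(D\Phi(B_r)-D\Phi(B_s)\big)dW_r+D\Phi(B_s)\int_s^tu_r\,dr,$$

so $\mathbb E|A_t-A_s|^2\le Ch^{1+\kappa/2}\varpi^{-1/2}$. On the first and last intervals of a grid we use the trivial bound $Ch$. The increments $\Delta_j^kA$ on the grid of mesh $2^{-k}T$ thus satisfy

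$$\mathbb E\sum_j|\Delta_j^kA|^2\le C2^{-k\kappa/2}.$$

Consecutive dyadic interpolants of $A$ differ by tent functions with disjoint supports. Hence, for $1\le p<2$,

$$\mathbb E\|A\|_{p\text{-var}}\le C\sum_k\mathbb E\Big(\sum_j|\Delta_j^kA|^p\Big)^{1/p}\le C\sum_k2^{k(1/p-1/2-\kappa/4)}.$$

This is finite for $p>4/(2+\kappa)$, which is property 2.

### C.3 The discretized residual

Put $h=\Delta t$, $\Delta_jZ=Z_{s_{j+1}}-Z_{s_j}$ and $U_j=\Delta_jZ\,\Delta_jZ^\top-h\,a(Z_{s_j})$. Since $\Phi$ is Lipschitz, Taylor's formula gives

$$\widehat R_n-\int_0^T\rho_\varphi(Z_s,s)\,ds=\frac12\sum_j\nabla^2\varphi(Z_{s_j},s_j):U_j+O_{L^2}(h^{1/2}). \tag{12}$$

First let $B$ be Brownian motion. The martingale differences $U_j-\mathbb E[U_j\mid B_{s_j}]$ contribute $O(h)$ to the mean square.

For the conditional mean, condition on $B_{s_j}=w$. Write $F=D\Phi(w)$, $F'=D\Phi(B_{s_{j+1}})$ and $\Delta_jZ=F\Delta_jB+\mathsf r$. Gaussian integration by parts gives $\mathbb E[\mathsf r\,\Delta_jB^\top]=h\,\mathbb E[F'-F]$, so

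$$\mathbb EU_j=h\,\mathbb E\big[(F'-F)F^\top+F(F'-F)^\top\big]+\mathbb E[\mathsf r\mathsf r^\top].$$

Both $F$ and $F'$ satisfy (3). The first bracket therefore equals

$$a(Z_{s_{j+1}})-a(Z_{s_j})-(F'-F)(F'-F)^\top .$$

Consequently $|\mathbb EU_j|\le Ch^{3/2}+Ch\,e(w)$, where

$$e(w)=\mathbb E\big[|F'-F|^2+h^{-1}|\mathsf r|^2\big]$$

is bounded. On the null set where $D\Phi(w)$ does not exist or (3) fails, put $e=1$.

By (11), $S=h\sum_je(B_{s_j})$ has mean at most $Ch^{\kappa/2}$ from every starting point. Expanding the square and using the Markov property gives $\mathbb ES^2\le2(\sup_w\mathbb E_wS)^2\le Ch^\kappa$. This is property 3 for Brownian motion.

For a bridge, split the sum in (12) at the grid point nearest $T/2$. On the first half, the law of $B$ has a bounded density with respect to Wiener measure. On the second half, the same is true after time reversal. Moving the evaluation of $\nabla^2\varphi$ and $a$ to the right endpoints costs $O_{L^2}(h^{1/2})$. So the Brownian estimate applies to both halves. □

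## D Proof of Theorem 2.6

On $[0,T']$ with $T'<T$, the law of a bridge is equivalent to Wiener measure. By Girsanov's theorem, both hypotheses are preserved under this change of measure. We may therefore assume that $B=W$ is Brownian motion, with filtration $(\mathcal F_t)$.

Fix a compact interval $I\subset(0,T)$ and a small $h_0>0$, and put $h_j=2^{-j}h_0$. Double integrals are over $I\times\mathbb R^N$. Since $\mathcal N$ is open and $Z$ is continuous, it suffices to show that $Z$ spends zero time in $\mathcal N$ during $I$.

### D.1 Two lemmas

**Lemma D.1.** *Let $E_t\in\mathcal F_t$ be events that decrease in $t\in I$, and let $\pi(t,\cdot)$ be the density of $W_t$ restricted to $E_t$. Then $\pi$ and $\iint|\nabla\pi|^2$ are bounded in terms of $I$ and $N$ alone, and $\iint|\nabla\pi|<\infty$.*

*Proof.* The function $\pi$ is at most the density of $W_t$, and $0\le\pi(t+h)\le P_h\pi(t)$. Hence

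$$\|\pi(t)\|_2^2-\|P_h\pi(t)\|_2^2\le\|\pi(t)\|_2^2-\|\pi(t+h)\|_2^2 .$$

Integrate in $t$, divide by $h$ and let $h\downarrow0$. The left side gives $\iint|\nabla\pi|^2$ by Plancherel, and the right side telescopes.

For any vector $k$, the same argument applies to $e^{k\cdot x-|k|^2t/2}\pi$, with a translate of $P_h$. Thus $e^{k\cdot x}\nabla\pi\in L^2$ for all $k$, and so $\nabla\pi\in L^1$. □

**Lemma D.2 (Curvature criterion).** *Let $\pi$ be as in Lemma D.1. Let $u(t,x)$ be measurable and, for almost every $t$, a Lipschitz solution of (3) in $x$. Let $v=\theta\circ u$, where $\theta$ is the identity or the componentwise arctangent. Suppose that a sequence of maps $\tilde v$, each smooth in $x$ with bounded first and second derivatives, satisfies*

$$1+\iint\pi|\Delta\tilde v|\le\alpha,\qquad\iint\pi|Dv-D\tilde v|^2\le\beta,\qquad\alpha^2\beta\to0 .$$

*Then $\iint\pi\,1_{\{u\in\mathcal N\}}=0$.*

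*Proof.* We may assume $\beta>0$. By (3), $u(t,\cdot)$ is $1$-Lipschitz into $(\mathbb R^d,d_a)$.

*Step 1: comparison of Hopf–Lax solutions.* For $f\in C_c^\infty(\mathbb R^d)$ put

$$f_s(z)=\min_{z'}\Big[f(z')+\frac{d_a(z,z')^2}{2s}\Big].$$

For small $s$ this is smooth and compactly supported, with uniform bounds, and it solves $\partial_sf_s+\frac12\nabla f_s^\top a\nabla f_s=0$. Suppressing $t$, define

$$e(s,x)=\min_y\Big[f(u(y))+\frac{|y-x|^2}{2s}\Big]-f_s(u(x))\ \ge0 .$$

Both terms are Lipschitz in $(s,x)$ and agree at $s=0$. Both solve the Euclidean equation $\partial_s\phi+\frac12|\nabla\phi|^2=0$ almost everywhere, the second because of (3).

Put $\hat f_s=f_s\circ\theta^{-1}$, $X=Dv^\top\nabla\hat f_s(v)$ and $\tilde X=D\tilde v^\top\nabla\hat f_s(v)$. Subtracting the two equations gives

$$\partial_se+\tilde X\cdot\nabla e=(\tilde X-X)\cdot\nabla e-\tfrac12|\nabla e|^2\le\tfrac12|X-\tilde X|^2 .$$

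The same upper bound holds with $\min\{e,m\}$ in place of $e$, for any constant $m>0$. By Lemma D.1,

$$\iint|\operatorname{div}(\pi^2\tilde X)|\le C\iint\pi\big(|\Delta\tilde v|+|D\tilde v|+|\nabla\pi||D\tilde v|\big)\le C\alpha .$$

Multiply the differential inequality by $\pi^2/m$, integrate by parts in $x$, and integrate over $[0,s]$. This yields

$$\iint\pi^2\,1_{\{e(s,\cdot)\ge m\}}\le Cs(\alpha+\beta/m).$$

Choose $s=\beta^{1/4}\alpha^{-1/2}\to0$ and $m=cs^3$. For each fixed $c>0$,

$$\iint\pi^2\,1_{\{e(s,\cdot)\ge cs^3\}}\le C\big((\alpha^2\beta)^{1/4}+c^{-1}(\alpha^2\beta)^{1/2}\big)\longrightarrow0 . \tag{13}$$

*Step 2: negative curvature forces a gap.* In this step, gradients, Hessians and norms of tangent vectors are Riemannian. Let $z_*\in\mathcal N$. Take three unit vectors at mutual angles $120^\circ$ in a plane of negative curvature at $z_*$. Choose $f^1,f^2,f^3\in C_c^\infty$ with $\sum_if^i\equiv0$ that have these gradients, and vanishing Hessians, at $z_*$. Let $e^i$ be the corresponding functions from Step 1.

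We claim that there are a neighborhood $U$ of $z_*$ and $c>0$ such that, for all small $s$,

$$u(x)\in U\quad\Longrightarrow\quad\max_ie^i(s,x)\ge cs^3. \tag{14}$$

Let $U$ be so small that the three Hessians have norm at most $\varepsilon$ on it. Suppose $z=u(x)\in U$ and $e^i(s,x)<cs^3$ for all $i$. Let $y_i$ be a minimizer in the definition of $e^i$, so $|y_i-x|\le Cs$. Write $u(y_i)=\exp_z\xi_i$ with $|\xi_i|=d_a(z,u(y_i))\le|y_i-x|$.

The function $k_i(\xi)=f^i(\exp_z\xi)+|\xi|^2/(2s)$ has minimum $f^i_s(z)$. Therefore

$$k_i(\xi_i)\le\min k_i+cs^3,\qquad|y_i-x|^2\le|\xi_i|^2+2cs^4 .$$

Near the origin, $k_i$ has Hessian at least $1/(2s)$, and its minimizer is $-s\nabla f^i(z)+O(\varepsilon s^2+s^3)$. Hence

$$\xi_i=-s\nabla f^i(z)+O\big((\varepsilon+\sqrt c+s)s^2\big),\qquad\Big|\sum_i\xi_i\Big|\le C(\varepsilon+\sqrt c+s)s^2 .$$

Because $u$ is $1$-Lipschitz,

$$\sum_{i<j}d_a(u(y_i),u(y_j))^2\le\sum_{i<j}|y_i-y_j|^2\le3\sum_i|y_i-x|^2\le\sum_{i<j}|\xi_i-\xi_j|^2+\Big|\sum_i\xi_i\Big|^2+18cs^4 .$$

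On the other hand, the standard expansion in normal coordinates reads

$$d_a(\exp_z\xi_i,\exp_z\xi_j)^2=|\xi_i-\xi_j|^2-\tfrac13\operatorname{Sec}_z(\xi_i,\xi_j)\,|\xi_i\wedge\xi_j|^2+O(s^5).$$

For small $U$ and $s$, this is at least $|\xi_i-\xi_j|^2+c_0s^4$, where $c_0>0$ depends only on the chosen plane. The two bounds contradict each other for small $\varepsilon$, $c$ and $s$. This proves (14).

By (13) and (14), $\iint\pi^21_{\{u\in U\}}=0$. Countably many such sets $U$ cover $\mathcal N$. □

### D.2 Proof of part (a)

We may assume $1<p<4/3$. By martingale representation, $M=\int G^0dW$ with $G^0G^{0\top}=a(Z)$. Let $\theta$ be the componentwise arctangent, and put $V=\theta(Z)$, $v=\theta\circ\Phi$ and $G=D\theta(Z)G^0$. All three are bounded. Taylor expansion along partitions gives

$$V=V_0+\int G\,dW+Y,\qquad Y=\int D\theta(Z)\,dA+\frac12\int D^2\theta(Z):a(Z)\,dt .$$

The integral against $A$ is a Young integral, since $Z$ has finite $q$-variation for all $q>2$. So $Y$ has finite $p$-variation. Also $\sup_t|Y_t|\in L^2$, because $V$ and $G$ are bounded.

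Let $\tau$ be the first time at which the $p$-variation norm of $Y$ reaches $R$, capped at $T$. Let $\pi=\pi_R$ be the density of $W_t$ on $\{\tau>t\}$. As $R\to\infty$, it increases to the full Gaussian density. The stopped process satisfies

$$\int_I|Y^\tau_{t+h}-Y^\tau_t|^p\,dt\le hR^p. \tag{15}$$

*Step 1: $\Phi(t,\cdot)$ is Lipschitz and solves (3).* Put $v_h(t,\cdot)=P_hv(t+h,\cdot)$. Then $v_h(t,W_t)=\mathbb E[V_{t+h}\mid\mathcal F_t]$, so $v_h\to v$ boundedly and locally in measure. Moreover,

$$Dv_h(t,W_t)=\frac1h\,\mathbb E\Big[\int_t^{t+h}G_s\,ds+(Y_{t+h}-Y_t)(W_{t+h}-W_t)^\top\,\Big|\,\mathcal F_t\Big].$$

The first term tends to $G_t$ in $L^2(dt\otimes\mathbb P)$. Let $\omega_h$ be the modulus of continuity of $Y$. On $\{\tau>t\}$, the squared $L^2$-norm of the second term is at most

$$\frac Ch\,\mathbb E\int_I1_{\{\tau>t\}}|Y_{t+h}-Y_t|^2dt\le C\,\mathbb E\big[R^p\omega_h^{2-p}+\omega_h^2\big]\longrightarrow0 .$$

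Here we used (15) and the fact that $\{t:t<\tau<t+h\}$ has measure at most $h$. Hence $G_t=\bar G(t,W_t)$ for a bounded function $\bar G$, and $Dv_h\to\bar G$ in $L^2(\pi_R)$ for each $R$.

Letting $h\to0$ in the product rule gives $D(\pi_Rv)=v\otimes\nabla\pi_R+\pi_R\bar G$ in distributions. As $R\to\infty$, Lemma D.1 shows that $\nabla\pi_R$ converges weakly to the gradient of the Gaussian density. Therefore $Dv=\bar G$.

In particular $|\nabla v_i|\le C\cos^2v_i$, so the functions $\tan(\lambda v_i)$, $0<\lambda<1$, are uniformly Lipschitz in $x$. Let $\lambda\uparrow1$. For almost every $t$, the map $\Phi(t,\cdot)$ then has a Lipschitz version $u(t,\cdot)$. It solves (3) because $Du(t,W_t)=G^0_t$.

*Step 2: approximation.* Fix $R$. Put $b_h=v_h-v$, which is bounded and, for almost every $t$, Lipschitz in $x$, uniformly in $h$. Split $V_{t+h}-V_t$ at time $\tau$. On $\{\tau>t\}$ this gives

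$$|b_h(t,W_t)|^p\le C\,\mathbb E\big[|Y^\tau_{t+h}-Y^\tau_t|^p+1_{\{t<\tau\le t+h\}}\mid\mathcal F_t\big].$$

Set $b^j(t,\cdot)=b_{h_j}(t+h_j,\cdot)$. By (15) and $\int\mathbb P(t<\tau\le t+h)\,dt\le h$,

$$\iint\pi\,P_{h_j}|b^j|^p=\mathbb E\int_I1_{\{\tau>t\}}|b_{h_j}(t+h_j,W_{t+h_j})|^p\,dt\le Ch_j. \tag{16}$$

The semigroup property gives $v_{h_{j-1}}-v_{h_j}=P_{h_j}b^j$. Thus $v=v_{h_0}-\sum_{j\ge1}P_{h_j}b^j$, and by Step 1 the differentiated series converges in $L^2(\pi)$. For $k\ge1$, put $\epsilon=h_k^{1/2}$ and

$$\tilde v=v_{h_0}-\sum_{j\le k}P_{h_j}\big(b^j\,1_{\{|b^j|>\epsilon\}}\big).$$

We use the Gaussian bounds

$$|DP_h\phi|^r\le Ch^{-r/2}P_h|\phi|^r\quad(r=p,2),\qquad|\Delta P_h\phi(x)|\le Ch^{-1}\,\mathbb E\big[(1+|\mathsf n|^2)\,|\phi(x+\sqrt h\,\mathsf n)|\big].$$

For $j\le k$, the omitted part of $b^j$ has square at most $\epsilon^{2-p}|b^j|^p$. By (16), its contribution to $Dv-D\tilde v$ has $L^2(\pi)$-norm at most $C\epsilon^{1-p/2}$. For $j>k$, the function $DP_{h_j}b^j$ is uniformly bounded, so

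$$\iint\pi|DP_{h_j}b^j|^2\le C\iint\pi|DP_{h_j}b^j|^p\le Ch_j^{1-p/2}.$$

Summing the norms, we may take $\beta=Ck^2\epsilon^{2-p}$.

The retained part of $b^j$ is at most $\epsilon^{1-p}|b^j|^p$. In the bound for the Laplacian, split the expectation at $|\mathsf n|^2=C'k$. For large $C'$, the tail contributes $O(1)$ for each $j\le k$. The remainder contributes at most $Ck\epsilon^{1-p}$, by (16). So we may take $\alpha=Ck^2\epsilon^{1-p}$.

Since $p<4/3$,

$$\alpha^2\beta=Ck^6\epsilon^{4-3p}\longrightarrow0 .$$

Apply Lemma D.2 and let $R\to\infty$. □

### D.3 Proof of part (b)

Since $\Phi$ is Lipschitz and almost everywhere differentiable, $Z$ has quadratic variation $\int D\Phi D\Phi^\top(W)\,dt$. So (3) holds almost everywhere. Put $b_h=P_h\Phi-\Phi$. Then $h^{-1/2}b_h$ is uniformly bounded and tends to $0$ almost everywhere.

Let $(\mathcal G_t)$ be the filtration of $Z$, and let $Z=Z_0+M+A$ be its decomposition there. Let $\tau$ be the first time at which the variation of $A$ reaches $R$, capped at $T$. Let $\pi$ be the density of $W_t$ on $\{\tau>t\}$. For the indicator $\zeta$ of a finite union of $\mathcal G$-predictable rectangles, and with $h=h_j$, define

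$$S_j(\zeta)=h^{-3/2}\,\mathbb E\int_I\zeta_t1_{\{\tau>t\}}|b_h(W_{t+h})|^2\,dt .$$

*Step 1: expressing $S_j$ through $Z$.* Let $\pi_\zeta(t,\cdot)$ be the density of $W_t$ on $\{\zeta_t=1,\tau>t\}$. Lemma D.1, applied on finitely many subintervals, gives $\nabla\pi_\zeta\in L^1$. By the Markov property and the symmetry of the heat kernel,

$$\begin{aligned}&\mathbb E\Big[\zeta_t1_{\{\tau>t\}}\Big((Z_{t+h}-Z_t)\cdot(Z_{t+2h}-Z_{t+h})+|b_h(W_{t+h})|^2\Big)\Big]\\&\quad=\int b_h(y)\cdot\mathbb E\Big[\big(\pi_\zeta(t,y+\sqrt h\,\mathsf n)-\pi_\zeta(t,y)\big)\big(P_h\Phi(y)-\Phi(y+\sqrt h\,\mathsf n)\big)\Big]dy .\end{aligned}$$

The inner expectation is at most $Ch$ times an average of translates of $|\nabla\pi_\zeta|$, and this average converges in $L^1$. The time integral of the right side is therefore $o(h^{3/2})$.

Stopping the increment $Z_{t+2h}-Z_{t+h}$ at $\tau$ affects only a set of times of measure $2h$. It thus changes the time integral by $O(h^2\log h^{-1})$. The martingale part of the stopped increment has zero mean given $\mathcal G_{t+h}$. Hence

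$$S_j(\zeta)=-h^{-3/2}\,\mathbb E\int_I\zeta_t1_{\{\tau>t\}}(Z_{t+h}-Z_t)\cdot(A^\tau_{t+2h}-A^\tau_{t+h})\,dt+o(1).$$

Write $dA^\tau=\gamma_t\,dt+d\nu$, where $\gamma$ is any bounded, continuous, adapted process. The contribution of $\gamma$ is $o(1)$: freeze $\gamma$ at time $t$ and use $\mathbb E[Z_{t+h}-Z_t\mid\mathcal F_t]=b_h(W_t)$. Put

$$O_j(s)=h_j^{-1/2}\operatorname{osc}\big(W;[s-2h_j,s]\cap[0,T]\big).$$

Since $\nu$ is continuous and $\zeta$ jumps only at finitely many fixed times, Fubini's theorem gives

$$S_j(\zeta)\le C\,\mathbb E\int O_j(s)\,\zeta_s\,|d\nu_s|+o(1). \tag{17}$$

*Step 2: averaging over scales.* The variable $\Xi=\sup_{K,s}K^{-1}\sum_{j\le K}O_j(s)$ is in $L^2$. To see this, round $s$ up to the grid of mesh $h_K$ and enlarge the windows to length $3h_j$. For a fixed grid point, the sum has mean $O(K)$. Its Lipschitz constant in Cameron–Martin directions is at most

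$$\Big\|\sum_{j\le K}h_j^{-1/2}1_{[s-3h_j,s]}\Big\|_{L^2}=O(\sqrt K).$$

By Gaussian concentration, it exceeds $(C+x)K$ with probability at most $e^{-cx^2K}$. A union bound over the $O(2^K)$ grid points and over $K$ proves the claim.

It now follows from (17) that

$$\limsup_{K\to\infty}\frac1K\sum_{j\le K}S_j(\zeta)\le C\Big\|\int\zeta\,|d\nu|\Big\|_{L^2(\mathbb P)}. \tag{18}$$

Taking $\zeta=1$ and $\gamma=0$ shows that $S_j(1)$ has bounded Cesàro means.

The singular part of $dA^\tau$ is carried by a predictable set of zero $dt\otimes\mathbb P$-measure. Approximate the complement of this set by predictable rectangles, in the measure $\mathbb P(d\omega)(dt+|dA^\tau_t|)$. Approximate the absolutely continuous density of $A^\tau$ by truncation and backward averaging. For any $\varepsilon>0$, this gives $\zeta$ and $\gamma$ with

$$\mathbb E\int(1-\zeta)\,dt\le\varepsilon,\qquad\mathbb E\int\zeta\,|d\nu|\le\varepsilon,\qquad\int|d\nu|\le2R.$$

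The right side of (18) is then at most $C\sqrt{R\varepsilon}$. By Cauchy–Schwarz,

$$m_j:=h_j^{-3/4}\iint\pi\,\big(P_{h_j}|b_{h_j}|^2\big)^{1/2}\le CS_j(\zeta)^{1/2}+\varepsilon^{1/2}S_j(1)^{1/2}.$$

Since $\varepsilon$ is arbitrary, the Cesàro means of $m_j$ tend to $0$.

*Step 3: approximation.* We have $\Phi=P_{h_0}\Phi-\sum_{j\ge1}P_{h_j}b_{h_j}$. For $\tilde v=P_{h_k}\Phi$, the Gaussian bounds of App. D.2 allow the choices

$$\alpha_k=C+C\sum_{j\le k}h_j^{-1/4}m_j,\qquad\beta_k^{1/2}=C\sum_{j>k}h_j^{1/4}S_j(1)^{1/2}.$$

Thus the Cesàro means of $h_k^{1/4}\alpha_k$ tend to $0$, and those of $h_k^{-1/4}\beta_k^{1/2}$ are bounded. It follows that $\alpha_k^2\beta_k\to0$ along a subsequence. Apply Lemma D.2 with $u=v=\Phi$, and let $R\to\infty$. □
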